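\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PN}{\mathbb P^N}
\newcommand{\LN}{\Lambda^{\otimes N}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\textbf{Detection of hidden interactions in binary multi-agent systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel discovery methods assume that the observed agents interact. We study how far this can be verified from one trajectory of a binary-interaction model with hidden pairings. The model has i.i.d.\ initial states, uniformly random pairings and Gaussian noise. It is tested against all populations whose agents are i.i.d.\ given an arbitrary unobserved environment. For a fixed number of snapshots, under a square-integrability condition on the interaction rule, we compute the large-population limit of the likelihood and of the power of the best test. The limiting power is below one, and only the fluctuation modes that are less dispersed than for independent agents contribute to it. We then show how the diffusion kernel $D$ can remove this barrier. For bounded kernels with $D(r)\asymp r^\gamma$ at contact, $0<\gamma\le1$, and under conditions on the initial density and on $D$ at large distances, reliable detection from finitely many snapshots is possible if and only if $\gamma\ge1/2$, in every dimension. For $\gamma>1/2$ the test needs no knowledge of the kernels. In the quasi-invariant limit on a bounded time interval, with bounded drift, reliable detection is impossible for constant $D$. With known kernels it is possible for every bounded continuous $D$ that is not constant on the initial distances.
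\end{abstract}

\section{Introduction}

The reconstruction of interaction laws from trajectories has become a standard way of building models of collective behavior. After the variational approach of \cite{BFHM}, convergence rates were obtained for drift kernels \cite{LMT,WSL} and for interactions in the diffusion coefficient \cite{APP}. In kinetic models of social dynamics \cite{Tos}, agents meet in pairs, and the meetings are rarely recorded. Albi, Alla and Calzola \cite{AAC} address this situation. They recover a drift and a diffusion kernel from a single trajectory, replacing the unknown partners by random batches or by the empirical density.

A reconstructed kernel is meant to describe an influence of one agent on another. In the kinetic limit, however, the agents are independent and move in a deterministic time-dependent field, and an external signal could create the same field. This is a dynamic form of the reflection problem of Manski \cite{Man}. Any evidence of interaction must therefore come from fluctuations. Excess variance has been used for this purpose under restrictions on the common environment \cite{Gra}. Without restrictions it proves nothing, since a random environment also creates it.

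For mean-field systems, the likelihood with respect to independent copies of the limit process was expanded in \cite{Szn,ST}, and entropy bounds uniform in the number of agents appear in \cite{JW,DMH}. Entropy estimates for random-batch systems are given in \cite{HJL}, and their extension to degenerate or nonlocal diffusion is raised in \cite{AAC}. The closest results on hidden matchings concern the broken sample problem, in which one round of pairs is shuffled. Bai and Hsing \cite{BH} and Jiao, Wu and Xu \cite{JWX} determine when such a sample can be distinguished from a given product law. Related expansions are in \cite{HLP,HNW}. In these works the comparison is with a single product measure.

In this work we test the binary dynamics against \emph{every} mixture of i.i.d.\ trajectories. The main result, Theorem~\ref{thm:power}, gives the exact limiting power of the best test for a fixed number of snapshots, under the square-integrability condition \eqref{eq:H}. The problem reduces to a test on the variances of a Gaussian sequence. An environment can imitate all modes of variance larger than one and none of the others, and every nontrivial interaction creates a mode of the second kind. The limiting power is below one, so more agents cannot make the evidence conclusive.

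Two further theorems show how the diffusion kernel changes this conclusion for bounded kernels. If $D(r)\asymp r^\gamma$ near $r=0$, then under the assumptions of Theorem~\ref{thm:contact} there is a sharp threshold at $\gamma=1/2$. If the time step vanishes on a bounded time interval, a constant diffusion keeps the evidence bounded, whereas a known continuous diffusion that varies over the initial distances makes it conclusive (Theorem~\ref{thm:qi}).

The rest of the paper is structured in the following way. Section~\ref{sec:model} introduces the models and the testing problem. Section~\ref{sec:fixed} treats a fixed number of snapshots, Section~\ref{sec:contact} degenerate diffusion, and Section~\ref{sec:qi} the quasi-invariant regime. Section~\ref{sec:concl} concludes, and the proofs are collected in the appendices.

\section{Model hierarchy for interacting and independent agents}\label{sec:model}

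Let $N$ be even and let $x_1^0,\dots,x_N^0\in\R^d$ be i.i.d.\ with density $f_0$. At each step $n=0,\dots,M-1$ a perfect matching $\pi_n$ of the agents is drawn uniformly, and
\begin{equation}\label{eq:model}
x_i^{n+1}=x_i^n+\Delta t\,F(x_j^n-x_i^n)+\sqrt{\Delta t}\,D(|x_j^n-x_i^n|)\,\xi_i^n,
\qquad j=\pi_n(i),
\end{equation}
where $F(z)=P(|z|)z$. The $\xi_i^n$ are standard Gaussian vectors, and the matchings, noises and initial states are all independent. The kernels are Borel functions, and $D(r)>0$ for $r>0$ throughout. The data are the trajectories $\omega_i=(x_i^0,\dots,x_i^M)\in\Omega:=(\R^d)^{M+1}$, without the matchings. Their joint law is denoted by $\PN$.

\subsection{Kinetic description via independent trajectories}
Let $p(y|x,x')$ be the Gaussian density of the new state of an agent at $x$ whose partner is at $x'$. The discrete Boltzmann evolution is
\[
\bar p_n(y|x)=\int p(y|x,x')f_n(x')\,dx',\qquad f_{n+1}(y)=\int\bar p_n(y|x)f_n(x)\,dx .
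\]
We write $\Lambda$ for the law on $\Omega$ of the Markov chain with initial density $f_0$ and transitions $\bar p_n$. Under $\LN$ the population follows this evolution, but no agent influences another.

\subsection{Independent agents in an unobserved environment}
The null hypothesis is that the data have law $\int\Gamma^{\otimes N}\nu(d\Gamma)$, where $\nu$ is any distribution on the probability measures $\Gamma$ on $\Omega$, possibly depending on $N$. This allows common shocks of any form, memory, and independently drawn latent types. A test is a measurable map $\varphi:\Omega^N\to[0,1]$. Its \emph{size} is $\sup_\Gamma\E_{\Gamma^{\otimes N}}\varphi$ and its \emph{power} is $\E_{\PN}\varphi$. For $0<\alpha<1$ we set
\[
\beta_N(\alpha)=\sup\{\E_{\PN}\varphi:\ \varphi\text{ has size at most }\alpha\}.
\]
The interactions are \emph{reliably detectable} if there are tests whose size tends to $0$ and whose power tends to $1$ as $N\to\infty$. Unless stated otherwise, tests may use $P$, $D$ and $f_0$. The impossibility results therefore hold even when these are known.

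\section{Detection from a fixed number of snapshots}\label{sec:fixed}

Here $\Delta t$ and $M$ are fixed. For two trajectories $\omega=(x^n)_n$ and $\omega'=(x'^n)_n$, define
\[
\ell_n(\omega,\omega')=\frac{p(x^{n+1}|x^n,x'^n)}{\bar p_n(x^{n+1}|x^n)},\qquad
\kappa_n(\omega,\omega')=\ell_n(\omega,\omega')\,\ell_n(\omega',\omega)-1 .
\]
The kernel $\kappa_n$ is symmetric and has zero $\Lambda$-mean in each variable. Our hypothesis is
\begin{equation}\label{eq:H}
\kappa_n\in L^2(\Lambda\otimes\Lambda),\qquad n=0,\dots,M-1. \tag{H}
\end{equation}
It can be checked directly on the kernels.

\begin{proposition}\label{prop:H}
Let $f_0$, $F$ and $D$ be bounded, and put $D_{\max}=\sup D$. Suppose that for some $R\ge0$
\begin{equation}\label{eq:tail}
\inf_{r\ge R}D(r)^2>\tfrac12D_{\max}^2,\qquad \operatorname{diam}(\operatorname{supp}f_0)>2R,
\end{equation}
and that $\int_{|z|\le R}D(|z|)^{-2d}dz<\infty$. Then \eqref{eq:H} holds for every $M$.
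\end{proposition}

\subsection{Limit of the likelihood with unknown interaction pairs}
Let $\cH$ be the space of centered functions in $L^2(\Lambda)$, and let $K_n$ be the operator on $\cH$ with kernel $\kappa_n$. The measure $(1+\kappa_n)\Lambda\otimes\Lambda$ is a coupling of $\Lambda$ with itself and has a positive density. Hence $|\langle u,K_nu\rangle|<\|u\|^2$ for $u\ne0$. Under \eqref{eq:H} the operator is compact, so $\|K_n\|<1$. We can therefore define the self-adjoint Hilbert--Schmidt operator
\begin{equation}\label{eq:A}
A=\sum_{n=0}^{M-1}\big[(I+K_n)^{-1}-I\big].
\end{equation}
Let $(e_k)$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $(a_k)$. The fluctuation field is $G_N(u)=N^{-1/2}\sum_iu(\omega_i)$ for $u\in\cH$, and $H(\cdot\,|\,\cdot)$ denotes relative entropy.

\begin{theorem}\label{thm:lik}
Assume \eqref{eq:H}. Then $a_k>-1$ for all $k$. Under $\LN$, jointly with the convergence of the $G_N(e_k)$ to independent standard Gaussians $Z_k$,
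\begin{equation}\label{eq:lik}
L_N:=\frac{d\PN}{d\LN}\ \longrightarrow\ L_\infty:=\prod_k(1+a_k)^{1/2}e^{-a_kZ_k^2/2}\qquad\text{in law}.
\end{equation}
The sequences $\PN$ and $\LN$ are mutually contiguous. Under $\PN$, the finite-dimensional laws of $G_N$ converge to those of the centered Gaussian field with covariance $\Sigma=(I+A)^{-1}$. Moreover,
\[
\lim_{N\to\infty}H(\PN|\LN)=\frac12\sum_k\Big(\log(1+a_k)-\frac{a_k}{1+a_k}\Big)<\infty .
\]
\end{theorem}
Theorem~\ref{thm:lik} and Proposition~\ref{prop:H} are proved in Appendix~\ref{app:lik}.

\begin{remark}
The entropy above is that of the whole trajectories and is not divided by $N$. By contiguity, every estimator that is consistent for $(P,D)$ as $N\to\infty$ converges to the same kernels on data drawn from $\LN$. A stable reconstruction is thus no evidence that the agents interact.
\end{remark}

\subsection{Optimal power against all independent populations}
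Let $\beta(\alpha)$ be the power of the Neyman--Pearson test of size $\alpha$ for the Gaussian problem
\begin{equation}\label{eq:gauss}
\bigotimes_{k:\,a_k>0}\cN(0,1)\qquad\text{against}\qquad\bigotimes_{k:\,a_k>0}\cN\Big(0,\frac1{1+a_k}\Big),
\end{equation}
with $\beta(\alpha)=\alpha$ if no eigenvalue is positive. Using the subscript $1$ for the first coordinate, we also set
\[
m(z)=\E\sign\big(\Delta t\,F_1(z)+\sqrt{\Delta t}\,D(|z|)\xi_1\big),\qquad
\rho_n=\iint m(x'-x)^2f_n(x)f_n(x')\,dx\,dx'.
\]

\begin{theorem}\label{thm:power}
Assume \eqref{eq:H} and let $0<\alpha<1$.
\begin{itemize}
\item[$(i)$] $\lim_{N\to\infty}\beta_N(\alpha)=\beta(\alpha)<1$. In particular, the interactions are not reliably detectable.
\item[$(ii)$] $\beta(\alpha)=\alpha$ if and only if, for each $n<M$, $F(x'-x)$ vanishes and $D(|x'-x|)$ is constant $f_n\otimes f_n$-almost everywhere.
\item[$(iii)$] $\sum_{a_k>0}a_k^2\ge\sum_{n<M}\rho_n^2$. If \eqref{eq:H} holds for all $M$ and $\sum_n\rho_n^2=\infty$, then $\beta(\alpha)\to1$ as $M\to\infty$.
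\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:power}. The optimal tests reject when certain averages over the agents are \emph{too close} to their kinetic prediction. For urn models, a variance deficit is a classical obstruction to being a mixture of i.i.d.\ laws \cite{DF}. Part $(i)$ shows that under \eqref{eq:H} it is asymptotically the only obstruction, and measures it exactly.

\begin{remark}
The proofs of Theorem~\ref{thm:lik} and Theorem~\ref{thm:power}$(i)$ use only \eqref{eq:H} and the positivity of $p$. They apply to other noise laws and to bounded domains. On a bounded domain, \eqref{eq:H} is automatic if $p$ is bounded above and away from zero.
\end{remark}

\paragraph{Example: linear compromise}
Let $d=M=1$ and $f_0=\cN(0,1)$, and let $P,D>0$ be constants. Put $\varrho^2=\Delta tP^2/(\Delta tP^2+D^2)$, with $\varrho>0$. Let $v$ be $x^1-(1-\Delta tP)x^0$ divided by its standard deviation. Then $(x^0,v)$ is a standard Gaussian vector, and its cross-covariance with that of the partner has eigenvalues $\pm\varrho$. By Mehler's formula, $K_0$ has eigenvalues $\varrho^{j}(-\varrho)^{l}$ with $j,l\ge0$ and $j+l\ge1$, so \eqref{eq:H} holds. The variances on the right of \eqref{eq:gauss} are $1-\varrho^q$ for $q\ge1$, with multiplicity $\lceil q/2\rceil$.

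\section{A sharp threshold for degenerate diffusion kernels}\label{sec:contact}

We now let the noise vanish when two partners coincide. Assume that $P$, $F$ and $f_0$ are bounded, that $f_0$ is bounded away from zero on some cube, and that
\begin{equation}\label{eq:gamma}
c\min(r,1)^\gamma\le D(r)\le C\min(r,1)^\gamma\qquad\text{for some }c,C>0\text{ and }0<\gamma\le1 .
\end{equation}
The one-dimensional nonlocal diffusion tested in \cite{AAC} has $\gamma=1$ at contact. If $M=1$ and $f_0$ has compact support, only distances up to the diameter of the support matter in \eqref{eq:gamma}.

Two partners whose increments are both of size $\varepsilon^\gamma$ can be at distance $\varepsilon$, but they are seldom much closer. Independent agents cannot avoid each other in this way. Algorithm~\ref{alg} looks for this effect, which is analogous to photon antibunching \cite{KDM}.

\begin{algorithm}[h]
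\caption{Coincidence test from two snapshots ($N\ge16$)}\label{alg}
\begin{enumerate}
\item Set $\varepsilon=N^{-1/d}(\log N)^5$ and $\theta=1/\log N$.
\item For each $a\in2\varepsilon\mathbb Z^d$ with $|a|\le\log\log N$, let $B_a$ and $B_a'$ be the balls of radius $\theta\varepsilon$ centered at $a$ and at $a+(\varepsilon,0,\dots,0)$.
\item For each $\eta=2^{-l}$ with integer $1\le l\le1+\log_2N$, assign agent $i$ to cell $a$ if $x_i^0\in B_a\cup B_a'$ and $\eta<|x_i^1-x_i^0|\le2\eta$. Let $n_\eta$ count the cells with exactly two agents, and let $s_\eta$ count those among them with one agent in each ball.
\item Reject the null hypothesis if $n_\eta\ge(\log N)^2$ and $s_\eta\ge\frac34n_\eta$ for some $\eta$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:contact}
Fix $d\ge1$, $\Delta t>0$ and $M\ge1$, and make the assumptions of this section.
\begin{itemize}
\item[$(i)$] If $\gamma<1/2$ and \eqref{eq:tail} holds for some $R$, the interactions are not reliably detectable.
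\item[$(ii)$] If $\gamma\ge1/2$, they are reliably detectable from the first two snapshots.
\item[$(iii)$] Algorithm~\ref{alg}, which depends only on $N$ and $d$, has size at most $(1+\log_2N)e^{-(\log N)^2/8}$. If $\gamma>1/2$, its power tends to one.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:contact}. The parameters of the algorithm are chosen for the asymptotic argument and are not tuned for moderate $N$.

\section{Detection in the quasi-invariant regime}\label{sec:qi}

We finally let $\Delta t\to0$ with $M\Delta t\le T$, the scaling that leads to the nonlocal Fokker--Planck equation. No relation between $N$ and $\Delta t$ is imposed.

\begin{theorem}\label{thm:qi}
Let $F$ be bounded.
\begin{itemize}
\item[$(i)$] Let $D>0$ be constant and put $b=\|F\|_\infty^2/D^2$. For every even $N$, if $b\Delta t\le10^{-3}$ and $M\Delta t\le T$, then
\[
H(\PN|\LN)\le H_T:=18\,(e^{33bT}-1),\qquad \beta_N(\alpha)\le\frac{H_T+\log2}{\log(1/\alpha)} .
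\]
Hence the interactions are not reliably detectable as $N\to\infty$ and $\Delta t\to0$ with $T$ fixed.
\item[$(ii)$] Let $D$ be bounded and continuous, and suppose that $D(|x-x'|)$ is not $f_0\otimes f_0$-almost everywhere constant. Then the interactions are reliably detectable along every sequence with $N\to\infty$, $\Delta t\to0$ and $M\to\infty$, by a test that uses $P$, $D$ and $f_0$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:qi}. In $(ii)$ the observation time may even tend to zero. The volatility of the agents follows the empirical distribution of the population more closely than it could if they were independent.

\section{Conclusions}\label{sec:concl}

Under \eqref{eq:H}, the evidence of interaction in finitely many snapshots is bounded in the number of agents, and it is described exactly by the positive spectrum of the operator \eqref{eq:A}. In the settings considered here, it becomes conclusive when the diffusion vanishes at contact at least like $\sqrt r$, or when a nonconstant diffusion is observed over many short steps. With constant diffusion, a bounded drift does not suffice on a bounded time interval. Apart from Algorithm~\ref{alg}, our tests use the kernels and the initial density. The optimal power when these must be estimated from the same data remains open, as does the case of state-dependent pairings.

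\appendix

\section{Proofs of Theorem \ref{thm:lik} and Proposition \ref{prop:H}}\label{app:lik}

In this appendix, expectations at finite $N$ are taken under $\LN$. Averaging the transition density of \eqref{eq:model} over the matchings gives
\begin{equation}\label{eq:prod}
L_N=\prod_{n<M}R_N[\kappa_n],\qquad R_N[\kappa]=\E_\pi\prod_{\{i,j\}\in\pi}\big(1+\kappa(\omega_i,\omega_j)\big).
\end{equation}
The $n$-th factor has conditional mean one given the $\sigma$-field $\mathcal F_n$ of the snapshots $0,\dots,n$.

Let $G$ be the isonormal Gaussian process on $\cH$, and put $\mathcal E(u)=e^{G(u)-\|u\|^2/2}$. Let $I_q$ be the multiple Wiener integral, normalized by $\E[I_q(h)\mathcal E(u)]=\langle h,u^{\otimes q}\rangle$. We use the theorem of Dynkin and Mandelbaum \cite{DM}: if $h\in L^2(\Lambda^{\otimes q})$ is centered in each variable, then
\begin{equation}\label{eq:DM}
N^{-q/2}\sum_{i_1,\dots,i_q\text{ distinct}}h(\omega_{i_1},\dots,\omega_{i_q})\longrightarrow I_q(h)
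\end{equation}
in law, jointly for any finite family of pairs $(q,h)$.

\paragraph{One round}
The second-moment computation below is the non-bipartite version of that in \cite{BH,JWX}. Fix $n$ and write $\kappa=\kappa_n$ and $K=K_n$. A given set $\mathfrak m$ of $q$ disjoint pairs belongs to $\pi$ with probability
\[
c_{N,q}=\big[(N-1)(N-3)\cdots(N-2q+1)\big]^{-1}.
\]
Expanding the product, we get $R_N[\kappa]=\sum_{q=0}^{N/2}R_{N,q}$, where
\[
R_{N,q}=c_{N,q}\sum_{|\mathfrak m|=q}\ \prod_{\{i,j\}\in\mathfrak m}\kappa(\omega_i,\omega_j).
\]
Products that cover different sets of agents are orthogonal. Two matchings of the same set form alternating cycles, and a cycle of length $2l$ contributes the factor $\tr K^{2l}$ to their inner product. Let $(2q)!\,b_q$ be the sum of these inner products over all ordered pairs of matchings of $2q$ points. On $2l$ points, exactly $(2l-1)!$ ordered pairs form a single cycle. The exponential formula gives
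\[
\sum_qb_qz^q=\exp\Big(\sum_{l\ge1}\frac{z^l\tr K^{2l}}{2l}\Big)=\det(I-zK^2)^{-1/2}.
\]
The radius of convergence exceeds one, since $\|K\|<1$. Moreover, $N-2l-1\ge q-l$ for $l<q\le N/2$, so
\[
\E R_{N,q}^2=b_q\prod_{l=0}^{q-1}\frac{N-2l}{N-2l-1}\le(q+1)b_q .
\]
Thus $R_N[\kappa]$ is bounded in $L^2$, and the tail of its expansion is small in $L^2$ uniformly in $N$. By \eqref{eq:DM},
\[
R_N[\kappa]\longrightarrow R_\infty[\kappa]:=\sum_{q\ge0}\frac{I_{2q}(\kappa^{\otimes q})}{2^qq!}
\]
in law, jointly over the rounds and with $G_N$.

We have $\E[R_\infty[\kappa]\mathcal E(u)]=e^{\langle u,Ku\rangle/2}$. The same identity holds for the density that gives $G$ the covariance $I+K$. If $(\lambda_k,v_k)$ are the eigenpairs of $K$, this density is
\[
\prod_k(1+\lambda_k)^{-1/2}\exp\Big(\frac{\lambda_kG(v_k)^2}{2(1+\lambda_k)}\Big),
\]
and its second moment is $\prod_k(1-\lambda_k^2)^{-1/2}<\infty$. The variables $\mathcal E(u)$ are total in $L^2$, so the density equals $R_\infty[\kappa]$. Identifying Hilbert--Schmidt operators with their kernels, $R_\infty[\kappa]$ is a positive multiple of $\exp\big(-\frac12I_2((I+K)^{-1}-I)\big)$.

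\paragraph{All rounds}
Let $\cH_n\subset\cH$ consist of the functions of $(x^0,\dots,x^n)$. The range of $K_n$ lies in $\cH_{n+1}$, so $R_\infty[\kappa_n]$ depends only on $G|_{\cH_{n+1}}$. Integrating $\kappa_n$ over the two new states gives zero, and hence
\begin{equation}\label{eq:block}
\langle u,K_nv\rangle=0\qquad\text{for }u,v\in\cH_n .
\end{equation}
The covariance $I+K_n$ is therefore standard on $\cH_n$. This means that $R_\infty[\kappa_n]$ has conditional mean one given $G|_{\cH_n}$. Consequently, the limit $\prod_nR_\infty[\kappa_n]$ of $L_N$ has mean one.

By linearity of $I_2$, this limit is a positive multiple of $\exp\big(-\frac12\sum_ka_k(Z_k^2-1)\big)$, with $Z_k=G(e_k)$. Its integrability forces $a_k>-1$, and its normalization gives \eqref{eq:lik}. As $L_\infty>0$ and $\E L_\infty=1$, Le Cam's first and third lemmas \cite[Chapter 6]{vdV} yield mutual contiguity and the limit of $G_N$ under $\PN$.

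\paragraph{Convergence of the entropy}
Let $L^{(n)}$ be the product of the first $n$ factors in \eqref{eq:prod}, and let $R=R_N[\kappa_n]$. For $0<s<1$, Jensen's inequality with weight $R$ gives $\E[R^{1+s}|\mathcal F_n]\le\E[R^2|\mathcal F_n]^s$. By H\"older's inequality,
\[
\E\big[(L^{(n+1)})^{1+s}\big]\le\Big(\E\big[(L^{(n)})^{(1+s)/(1-s)}\big]\Big)^{1-s}\big(\E R^2\big)^s .
\]
By induction on $n$, $\sup_N\E L_N^{1+s}<\infty$ for some $s>0$. Hence $L_N$ and $L_N\log L_N$ are uniformly integrable. The entropy converges to $\E[L_\infty\log L_\infty]$, which is the stated sum. \qed

\paragraph{Proof of Proposition \ref{prop:H}}
The support of each $f_n$ has diameter larger than $2R$, because $f_n>0$ for $n\ge1$. There are thus two balls of positive $f_n$-mass at distance larger than $2R$ from each other. Every $x$ is at distance at least $R$ from one of them. We keep only the partners in that ball and use \eqref{eq:tail} and the boundedness of $F$. For some $\vartheta>1/2$ and all $x,x',y$, this gives
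\[
\bar p_n(y|x)\ge c\exp\Big(-\frac{|y-x-\Delta t\,F(x'-x)|^2}{2\vartheta\Delta t\,D_{\max}^2}\Big).
\]
A Gaussian integration then yields $J(x,x'):=\int p(y|x,x')^2/\bar p_n(y|x)\,dy\le C\,D(|x-x'|)^{-d}$. Therefore
\[
\|1+\kappa_n\|_{L^2}^2=\iint J(x,x')J(x',x)f_n(x)f_n(x')\,dx\,dx'\le C\iint D(|x-x'|)^{-2d}f_n(x)f_n(x')\,dx\,dx'.
\]
The right side is finite if $f_n$ is bounded. In that case $f_{n+1}\le C\iint D(|x-x'|)^{-d}f_n(x)f_n(x')\,dx\,dx'$ is bounded as well, and induction completes the proof. \qed

\section{Proof of Theorem \ref{thm:power}}\label{app:power}

We first bound the size of a family of tests.

\begin{lemma}\label{lem:size}
Let $u:\Omega\to\R^J$ be bounded, and let $\mathcal C\subset\R^J$ be compact, convex and symmetric. Put $S_N=N^{-1/2}\sum_iu(\omega_i)$, and let $\widehat C$ be the sample covariance of the $u(\omega_i)$. Consider the test that rejects when $S_N\in\mathcal C$ and $\|\widehat C-I\|\le N^{-1/4}$. The upper limit of its size is at most $\cN(0,I)(\mathcal C)$.
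\end{lemma}
\begin{proof}
Take any sequence $\Gamma_N$, and pass to a subsequence along which the covariance of $u$ converges. If the limit is not $I$, the rejection probability tends to zero by Chebyshev's inequality. Otherwise $S_N-\E S_N\to\cN(0,I)$ by Lindeberg's theorem. Along a further subsequence, either $|\E S_N|\to\infty$ or $\E S_N\to\mu$. In the first case the rejection probability tends to zero. In the second, its upper limit is at most $\cN(\mu,I)(\mathcal C)$, which is at most $\cN(0,I)(\mathcal C)$ by Anderson's inequality \cite{And}.
\end{proof}

Write $L_\infty=L_+L_-$, where the independent factors $L_+$ and $L_-$ collect the positive and the negative $a_k$. The Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
\beta(\alpha)=\inf_{t\ge0}\big\{t\alpha+\E(L_+-t)_+\big\}.
\end{equation}
The two measures in \eqref{eq:gauss} are equivalent, so $\beta(\alpha)<1$.

\paragraph{Lower bound on the power}
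We may assume that some eigenvalue is positive. Select $J$ positive eigenvalues and relabel them $a_1,\dots,a_J$. Let $\mathcal C=\{z:\sum_{k\le J}a_kz_k^2\le c\}$ have standard Gaussian measure $\alpha'<\alpha$. Choose bounded orthonormal $u_1,\dots,u_J\in\cH$ close to $e_1,\dots,e_J$. The test of Lemma~\ref{lem:size} has size at most $\alpha$ for large $N$.

Under $\PN$, the condition on $\widehat C$ holds with probability tending to one, by contiguity. Also, $S_N$ converges to a centered Gaussian vector with covariance $(\langle u_j,\Sigma u_k\rangle)$. Letting $u_k\to e_k$ and $\alpha'\to\alpha$, we see that $\liminf\beta_N(\alpha)$ is at least the optimal power for these $J$ coordinates of \eqref{eq:gauss}. As the selection exhausts the positive eigenvalues, the likelihood ratios converge to $L_+$ in $L^1$. By \eqref{eq:NP}, $\liminf\beta_N(\alpha)\ge\beta(\alpha)$.

\paragraph{Upper bound on the power}
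If $v\in\cH$ is bounded and $N$ is large, $(1+N^{-1/2}v)\Lambda$ is a probability measure. The density of its $N$-fold product is $\exp(G_N(v)-\|v\|^2/2+o_{\mathbb P}(1))$. Let $W$ be a finite convex combination of variables $\mathcal E(v)$ with bounded $v$. There are then laws in the null hypothesis whose densities $W_N$ satisfy $(L_N,W_N)\to(L_\infty,W)$ in law. For every test $\varphi$ of size at most $\alpha$ and every $t\ge0$,
\[
\E_{\LN}[L_N\varphi]\le t\alpha+\E_{\LN}(L_N-tW_N)_+ .
\]
Since $L_N$ is uniformly integrable,
\begin{equation}\label{eq:up}
\limsup_N\beta_N(\alpha)\le t\alpha+\E(L_\infty-tW)_+ .
\end{equation}
This inequality extends to the $L^1$-closure of the set of such $W$.

The map $v\mapsto\mathcal E(v)$ is continuous from $\cH$ to $L^1$, so the closure contains all mixtures of the variables $\mathcal E(\sum_kh_ke_k)$ over finitely many coefficients $h_k$. Take indices with $a_k<0$ and independent $h_k\sim\cN(0,-a_k/(1+a_k))$. This raises the variance of $Z_k$ to $1/(1+a_k)$, so the mixture is a partial product of $L_-$. Hence $L_-$ belongs to the closure. For $W=L_-$, independence turns the right side of \eqref{eq:up} into $t\alpha+\E(L_+-t)_+$. Together with \eqref{eq:NP}, this proves $(i)$.

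\paragraph{Proof of $(ii)$}
The equality $\beta(\alpha)=\alpha$ is equivalent to $A\le0$, that is, to $\Sigma\ge I$. Suppose that $\Sigma\ge I$ and that $n$ is the first index with $K_n\ne0$. By Appendix~\ref{app:lik}, the conditional mean of $L_\infty$ given $G|_{\cH_{n+1}}$ is $R_\infty[\kappa_n]$. Thus $\Sigma$ and $I+K_n$ have the same quadratic form on $\cH_{n+1}$, and $K_n\ge0$. By \eqref{eq:block}, $K_n$ must then vanish on $\cH_n$.

For a bounded centered function $v$ of $x^n$ we obtain
\[
0=K_nv(\omega)=\int\ell_n(\omega,\omega')\,v(x'^n)\,\Lambda(d\omega').
\]
So $\ell_n$ does not depend on $x'^n$, which gives $\ell_n=1$ and $K_n=0$, a contradiction. Therefore $\beta(\alpha)=\alpha$ exactly when all $K_n$ vanish, or equivalently when $\ell_n=1$ for all $n$. This says that $F(x'-x)$ and $D(|x'-x|)$ are almost everywhere functions of $x$ alone. The first is antisymmetric and the second is symmetric, so they are respectively zero and constant.

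\paragraph{Proof of $(iii)$}
For a compact self-adjoint operator $B$ with positive part $B_+$, and orthonormal vectors $v_j$,
\begin{equation}\label{eq:pinch}
\sum_j\langle v_j,Bv_j\rangle_+^2\le\sum_j\langle v_j,B_+^2v_j\rangle\le\tr B_+^2 .
\end{equation}
Let $s_n(\omega)=\sign(x^{n+1}-x^n)_1$. Since $m$ is odd, $s_n\in\cH$, and $\|s_n\|=1$. Under \eqref{eq:model}, given $\mathcal F_n$ and $\pi_n$, the signs $s_n(\omega_i)$ are independent and the means of two partners cancel. So $G_N(s_n)$ is conditionally centered, with variance $1-N^{-1}\sum_im(x^n_{\pi_n(i)}-x_i^n)^2$.

The partners of two distinct agents are within $O(1/N)$ of being independent, in total variation. The last average therefore differs by $O_{\mathbb P}(N^{-1/2})$ from the average over all pairs. That average tends to $\rho_n$ by the law of large numbers and contiguity. Applying the conditional central limit theorem at each step, the $G_N(s_n)$ converge to independent Gaussians of variances $1-\rho_n>0$.

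By Theorem~\ref{thm:lik}, the vectors $v_n=(1-\rho_n)^{-1/2}\Sigma^{1/2}s_n$ are thus orthonormal, and $\langle v_n,Av_n\rangle=(1-\rho_n)^{-1}-1\ge\rho_n$. By \eqref{eq:pinch}, $E:=\sum_{a_k>0}a_k^2\ge\sum_{n<M}\rho_n^2$. The Hellinger affinity of the two measures in \eqref{eq:gauss} is
\[
\prod_{a_k>0}\Big(1+\frac{a_k^2}{4(1+a_k)}\Big)^{-1/4}\le\Big(1+\frac{E}{4(1+\sqrt E)}\Big)^{-1/4}.
\]
It tends to zero as $E\to\infty$, and then $\beta(\alpha)\to1$. \qed

\section{Proof of Theorem \ref{thm:contact}}\label{app:contact}

For $\gamma<1/2$ the function $|z|^{-2\gamma d}$ is locally integrable. Part $(i)$ thus follows from Proposition~\ref{prop:H} and Theorem~\ref{thm:power}.

For the other parts we take $M=1$. Given the matching, the $N/2$ interacting pairs are i.i.d. Let $\varepsilon$ be small, let $\varepsilon^\gamma/2\le\eta\le\varepsilon^\gamma$ and $\theta\le1/4$, and define the even function
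\[
g(z)=\mathbb P\big(\eta<|\Delta t\,F(z)+\sqrt{\Delta t}\,D(|z|)\xi|\le2\eta\big).
\]
With constants independent of $\varepsilon$ and $\theta$, we have
\begin{align}
g(z)&\ge c_0&&\text{for }\varepsilon/2\le|z|\le2\varepsilon,\label{eq:g1}\\
g(z)&\le C\theta^\gamma&&\text{for }|z|\le2\theta\varepsilon,\label{eq:g2}\\
\int g(x'-x)f_0(x')\,dx'&\le C\varepsilon^{\gamma d}\big(1+\mathbf 1_{\{\gamma=1\}}\log(1/\varepsilon)\big)&&\text{for all }x.\label{eq:g3}
\end{align}
In \eqref{eq:g1}, the increment divided by $\eta$ is Gaussian, with bounded mean and with variance bounded above and below. The bound \eqref{eq:g2} is Markov's inequality. The bound \eqref{eq:g3} follows by integrating $g\le\min(1,C\eta^dD^{-d})$ against the bounded density $f_0$.

\paragraph{Size of Algorithm \ref{alg}}
Work under $\Gamma^{\otimes N}$, fix $\eta$, and condition on the assignment of agents to cells. The agents of cell $a$ then lie in $B_a$ independently, with a common probability $p_a$. A cell with two agents is split with probability $2p_a(1-p_a)\le1/2$, independently of the other cells. By Hoeffding's inequality, $s_\eta\ge\frac34n_\eta$ has conditional probability at most $e^{-n_\eta/8}$. A union bound over $\eta$ gives the stated size.

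\paragraph{Power of Algorithm \ref{alg}}
Let $\gamma>1/2$. For large $N$, one of the values of $\eta$ in the algorithm lies in $[\varepsilon^\gamma/2,\varepsilon^\gamma]$, and we fix it. By \eqref{eq:g3}, an agent belongs to some cell with probability at most $C\varepsilon^{\gamma d}\log N$. It belongs to a given cell with probability at most $C\varepsilon^{d+\gamma d}\log N$. The expected number of couples that share a cell without being partners is therefore at most
\[
CN^2\varepsilon^{d+2\gamma d}(\log N)^2\le CN^{1-2\gamma}(\log N)^{15d+2}\longrightarrow0 .
\]
With probability tending to one, each cell with more than one agent thus consists of exactly two partners.

Put $\nu_N=N\theta^{2d}\varepsilon^d=(\log N)^{3d}$. The cube on which $f_0$ is bounded below contains at least $c\varepsilon^{-d}$ of the sets $B_a\cup B_a'$. By \eqref{eq:g1}, the number of interacting pairs that share a cell and lie in different balls is binomial with mean at least $c\nu_N$. By \eqref{eq:g2}, the number of those that share a cell and a ball has mean at most $C\theta^{2\gamma}(\log\log N)^d\nu_N=o(\nu_N)$. Hence $n_\eta\ge(\log N)^2$ and $s_\eta\ge\frac34n_\eta$ with probability tending to one. This proves $(iii)$, and $(ii)$ for $\gamma>1/2$.

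\paragraph{The critical case $\gamma=1/2$}
For an interacting pair $(\omega,\omega')$, define a self-adjoint contraction $K$ on $L^2(\Lambda)$ by $\langle u,Kv\rangle=\operatorname{Cov}(u(\omega),v(\omega'))$. It vanishes on constants. Fix $\theta$ so small that the right side of \eqref{eq:g2} is at most $c_0/2$.

For each large $l$, take $\varepsilon=4^{-l}$ and $\eta=2^{-l}$. Place in the cube at least $c\varepsilon^{-d}$ disjoint couples of balls $B,B'$ of radius $\theta\varepsilon$, with centers at distance $\varepsilon$. To each couple associate
\[
v(\omega)=\Big(\frac{\mathbf 1_B(x^0)}{\int_Bf_0}-\frac{\mathbf 1_{B'}(x^0)}{\int_{B'}f_0}\Big)\mathbf 1_{\{\eta<|x^1-x^0|\le2\eta\}} .
\]
These functions are bounded and have disjoint supports, also for different $l$. By \eqref{eq:g1}--\eqref{eq:g3},
\[
\langle v,Kv\rangle\le\E[v(\omega)v(\omega')]\le2(c_0/2)^2-2c_0^2\le-c_0^2,\qquad\|v\|^2\le C\varepsilon^{-d/2}.
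\]
The Rayleigh quotients are thus at most $-c\varepsilon^{d/2}$. At each scale $l$, the sum of their squares is bounded below by the same positive constant.

Given $E>0$, compress $K$ to the span of the constants and of the functions $v$ from sufficiently many scales. By \eqref{eq:pinch}, its negative eigenvalues $-\lambda_1,\dots,-\lambda_J$ satisfy $\sum_k\lambda_k^2\ge E$. The corresponding orthonormal eigenvectors $u_k$ are bounded and centered. Apply Lemma~\ref{lem:size} with
\[
\mathcal C=\Big\{z:\ \sum_k\lambda_kz_k^2\le\sum_k\lambda_k-\frac12\sum_k\lambda_k^2\Big\}.
\]
Under $\PN$, the central limit theorem for i.i.d.\ pairs gives $S_N\to\cN(0,\operatorname{diag}(1-\lambda_k))$ and $\widehat C-I=O_{\mathbb P}(N^{-1/2})$. The quadratic form has mean $\sum_k\lambda_k$ under $\cN(0,I)$, and mean $\sum_k\lambda_k-\sum_k\lambda_k^2$ under this limit law. In both cases its variance is at most $2\sum_k\lambda_k^2$. By Chebyshev's inequality, both errors are asymptotically at most $8/E$. Letting $E$ grow slowly with $N$ proves $(ii)$. \qed

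\section{Proof of Theorem \ref{thm:qi}}\label{app:qi}

Part $(i)$ needs a bound on the dependence created by a hidden matching that is valid for every $N$. A bound of this type for permutation mixtures is due to \cite{HNW}. Here the law of each observation depends on both members of the pair.

\begin{lemma}\label{lem:match}
For each agent $i$, let $h_i(j)$, $j\ne i$, be vectors of norm at most one in a Hilbert space, with $\sum_{j\neq i}h_i(j)=0$. For every set $S$ of $k$ agents,
\[
\Big\|\E_\pi\bigotimes_{i\in S}h_i(\pi(i))\Big\|^2\le(32k/N)^k .
\]
\end{lemma}
\begin{proof}
We may assume $k\le N/4$. Consider a sum of such tensor products over $n$ variables that take distinct values outside $S$. Each factor is evaluated either at one of the variables or at a fixed agent. If $q$ of the variables occur in exactly one factor, we claim that the sum has norm at most $N^n(2k/N)^{q/2}$.

This is clear for $q=0$. Otherwise, sum first over a variable that occurs only in $h_i$. By centering, the result is minus the sum of $h_i$ over $S\setminus\{i\}$ and over the values of the other variables. We obtain at most $2k$ sums of the same kind in $n-1$ variables, of which at least $q-2$ occur exactly once. The claim follows by induction on $n$.

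Now fix the $l$ pairs of $\pi$ that lie inside $S$. There are at most $\binom k{2l}k^l$ choices. The other $n=k-2l$ agents have distinct partners outside $S$, and every full specification has the same probability $c_{N,l+n}\le(2/N)^{l+n}$. By the claim with $q=n$, the norm in the lemma is at most
\[
\sum_l\binom k{2l}k^l\Big(\frac2N\Big)^{l+n}N^n\Big(\frac{2k}N\Big)^{n/2}\le4^k\Big(\frac{2k}N\Big)^{k/2}.\qedhere
\]
\end{proof}

\paragraph{Constant diffusion}
We may assume $b>0$. Put $\tau=e^{4b\Delta t}-1\le4.01\,b\Delta t$. The $\chi^2$-divergence between $p(\cdot|x,x')$ and $p(\cdot|x,x'')$ is at most $\tau$. By convexity, the same holds when the second density is replaced by a mixture over $x''$.

Fix the configuration $x=(x_i)$ at step $n$. Let $Q_x$ be the law of the next configuration. Its marginals are $q_i=(N-1)^{-1}\sum_{j\ne i}p(\cdot|x_i,x_j)$, and
\[
H\Big(Q_x\,\Big|\bigotimes_i\bar p_n(\cdot|x_i)\Big)=H\Big(Q_x\,\Big|\bigotimes_iq_i\Big)+\sum_iH\big(q_i\,|\,\bar p_n(\cdot|x_i)\big).
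\]

For the first term, put $h_i(j)=p(\cdot|x_i,x_j)/q_i-1$. These are centered functions in $L^2(q_i)$, with squared norm at most $\tau$ and zero sum over $j$. The density of $Q_x$ with respect to $\bigotimes_iq_i$ is the orthogonal sum $\sum_S\E_\pi\bigotimes_{i\in S}h_i(\pi(i))$. By Lemma~\ref{lem:match} and $H\le\chi^2$, the first term is at most
\[
\sum_{k\ge1}\binom Nk\Big(\frac{32k\tau}N\Big)^k\le\sum_{k\ge1}(32e\tau)^k\le134\,\tau .
\]

For the second term we use the entropy method of \cite{JW}. It is at most $Y=\sum_iY_i$, where $Y_i=\chi^2(q_i|\bar p_n(\cdot|x_i))$. Under $f_n^{\otimes N}$ and given $x_i$, the variable $Y_i$ is the squared norm of an average of $N-1$ independent centered Hilbert-space vectors, each of squared norm at most $\tau$. Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{Pin} gives $\mathbb P((N-1)Y_i\ge t)\le2e^{-t/(2\tau)}$. Hence $\E e^{(N-1)Y_i/(4\tau)}\le3$, and $\E e^{Y/(8\tau)}\le3$ by convexity.

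Let $H^{(n)}$ be the relative entropy of the snapshots $0,\dots,n$. The variational formula for entropy gives $\E_{\PN}Y\le8\tau(H^{(n)}+\log3)$. By the chain rule,
\[
H^{(n+1)}\le(1+8\tau)H^{(n)}+144\,\tau,\qquad H^{(0)}=0 .
\]
Thus $H^{(M)}\le18(e^{8\tau M}-1)\le H_T$. By data processing, a test of size at most $\alpha$ and power $\beta$ satisfies $\beta\log(1/\alpha)-\log2\le H_T$. This proves $(i)$.

\paragraph{Nonconstant diffusion: the test}
Put $g(z)=e^{-D(|z|)^2/2}$ and $g_{\Delta t}(z)=\cos(\sqrt{\Delta t}\,F_1(z))\,g(z)$. There is a Borel function $w$ with $|w|\le1$ such that
\[
\psi(x')=\int w(x)g(x'-x)f_0(x)\,dx
\]
has variance $V>0$ under $f_0$. Otherwise $g(x'-x)$ would almost everywhere depend on $x$ alone, and would be constant by symmetry.

Let $J=\min(M,\lfloor\Delta t^{-1/2}\rfloor)$, so that $J\to\infty$ and $J\Delta t\to0$. Define
\[
h(\omega,\omega')=\frac{w(x^0)}J\sum_{n<J}\Big[\cos\Big(\frac{(x^{n+1}-x^n)_1}{\sqrt{\Delta t}}\Big)-g_{\Delta t}(x'^n-x^n)\Big],\qquad|h|\le2,
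\]
\[
U=\frac1{N(N-1)}\sum_{i\ne j}h(\omega_i,\omega_j),\qquad
\psi_i=\frac1{N-1}\sum_{j\ne i}\big[h(\omega_i,\omega_j)+h(\omega_j,\omega_i)\big].
\]
Let $\widehat V$ be the sample variance of the $\psi_i$. We reject if $\sqrt N|U|\le J^{-1/4}$ and $\widehat V\ge V/2$.

\paragraph{Estimate of the size}
Under $\Gamma^{\otimes N}$, let $V_\Gamma$ be the variance of $\psi_\Gamma(\omega)=\int[h(\omega,\omega')+h(\omega',\omega)]\,\Gamma(d\omega')$. Since $h$ is bounded, $\E|\widehat V-V_\Gamma|\le CN^{-1/2}$. If $V_\Gamma<V/4$, the rejection probability is therefore $O(N^{-1/2})$.

If $V_\Gamma\ge V/4$, we use Hoeffding's decomposition
\[
\sqrt N\,U=\sqrt N\,\E U+N^{-1/2}\sum_i\big(\psi_\Gamma(\omega_i)-\E\psi_\Gamma\big)+r_N,\qquad\E r_N^2\le C/N .
\]
Outside an event of probability $O(N^{-1/2})$ we have $|r_N|\le N^{-1/4}$. Rejection then confines the middle term to a fixed interval of length $2(J^{-1/4}+N^{-1/4})$. By the Berry--Esseen theorem, this has probability $O(J^{-1/4}+N^{-1/4})$. All constants are independent of $\Gamma$, so the size tends to zero.

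\paragraph{Estimate of the power}
Under $\PN$, the cosine associated with agent $i$ at step $n$ has conditional mean $(N-1)^{-1}\sum_{j\ne i}g_{\Delta t}(x_j^n-x_i^n)$ given $\mathcal F_n$. The row average $(N-1)^{-1}\sum_{j\neq i}h(\omega_i,\omega_j)$ is thus an average of $J$ bounded martingale differences, and its second moment is $O(1/J)$. For two distinct agents, the conditional covariance of the cosines is $O(1/N)$, because their partners are within $O(1/N)$ of being independent. Hence $\E U^2\le C/(NJ)$, and the first rejection condition holds with probability tending to one.

Up to $O(1/N)$, the column average $(N-1)^{-1}\sum_{j\neq i}h(\omega_j,\omega_i)$ equals a quantity that does not depend on $i$, minus
\[
\frac1{N-1}\sum_{j\ne i}\frac{w(x_j^0)}J\sum_{n<J}g_{\Delta t}(x_i^n-x_j^n).
\]
We have $\max_{n\le J}\E|x_i^n-x_i^0|^2\to0$. Moreover $g_{\Delta t}\to g$ uniformly, and $g$ is bounded and continuous. By the law of large numbers, the last display therefore differs from $\psi(x_i^0)$ by $o(1)$ in $L^2$. It follows that $\widehat V\to V$ in probability, which proves $(ii)$. \qed

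\end{document}
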